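# THE TANGENT CONE IN THE IMAGE SPACE FOR MAPS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

The purpose of this paper is to determine which cones occur as the tangent cone $T_1$ in the image space of a vector optimization problem whose data have finite order at the point under study. For $C^\nu$ maps whose increment has order exactly $\nu$ along some line, they are the nonzero closed cones covered by chains of polynomial curves of total degree $\nu$ with a common end. For nonconstant analytic or polynomial maps in $n$ variables, they are the cones which have this property for some $\nu$ and are semialgebraic of dimension at most $n$. In particular, the cone over a real connected component of a smooth, geometrically irreducible projective variety comes from a map of finite order if and only if the variety is rationally connected.

## 1. Introduction

In the image space approach of A. Cambini and Martein [4, 5], local efficiency is studied through the cone $T_1$ generated by the limit directions of $F(x)-F(x_0)$, where $F$ collects the objectives and the constraints. The first two derivatives describe $T_1$ up to a residual set $A_2$ [5]. R. Cambini [6] gave a criterion for $A_2$ to be empty and deduced sufficient optimality conditions from it. When the criterion fails, these works do not say what $T_1$ can look like.

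We answer this question for maps of finite order. Theorem 3.1 characterizes the cones $T_1$ of the $C^\nu$ maps whose increment has order exactly $\nu$ along a line. For $C^2$ maps this gives the exact restriction that the range of the Jacobian and one second order direction outside it impose on $T_1$. Theorem 4.2, the main result, characterizes the cones $T_1$ of nonconstant analytic maps, for every number of variables and of functions. Each such cone is already obtained from a polynomial map in $\dim T_1$ variables, the least possible number. Section 5 makes the criterion explicit for two classes of cones. For instance, if $p\ge3$, the cone $y_1^4+\dots+y_{p-1}^4=y_p^4$ comes from a map of finite order exactly when $p\ge5$.

Images thus differ from zero sets: by Ferrarotti, Fortuna and Wilson [9], every closed semialgebraic cone of positive codimension is the tangent cone of a real algebraic set.

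Our necessary condition has algebraic predecessors. Exceptional divisors over a smooth point are ruled [1], and exceptional fibres are rationally chain connected (see [10] for a general theorem). The points at infinity of a polynomial image of $\mathbb R^n$ form a connected set [8]. Jelonek and Lasoń [13] cover non-properness sets by curves of bounded degree by rescaling along lines, an idea we also use. To our knowledge, the necessary condition for merely differentiable maps and the two converse constructions are new. The application to smooth varieties relies on a theorem of Kollár [15].

## 2. Preliminary results

We study the problem
$$P:\quad \max f(x),\qquad g(x)\geqq0,\qquad x\in X,$$
where $X\subseteq\mathbb R^n$ is open and $f:X\to\mathbb R^s$, $g:X\to\mathbb R^m$ are continuous, at a point $x_0$ where all constraints are binding. Put $p=s+m$, $F=(f,g)$ and $H=(\mathbb R^s_+\setminus\{0\})\times\mathbb R^m_+$. After translations, $x_0=0$ and $F(0)=0$. We assume that $F$ does not vanish identically near $0$.

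**Definition 2.1** The cone $T_1=T_1(F)$ is the set of all limits of sequences $\lambda_kF(x_k)$ with $\lambda_k>0$ and $x_k\to0$.

This is the closed cone of [4, 5, 6]. The condition $T_1\cap\mathrm{Int}(H)=\emptyset$ is necessary for local efficiency, and $T_1\cap\mathrm{Cl}(H)=\{0\}$ is sufficient [4]. For twice differentiable $F$, let $K_L$ be the range of the Jacobian $J_F(0)$, and let
$$K_Q=\{v^TH_F(0)v:\ J_F(0)v=0,\ v\ne0\},$$
where $H_F$ is the vector of Hessians. Then [5]
$$T_1=\big(K_L+(K_Q\cup\{0\})\big)\cup A_2,\tag{2.1}$$
where $A_2$ consists of the nonzero vectors of $T_1$ obtained along sequences with $F(x_k)=o(\|x_k\|^2)$. If $0\notin K_L+K_Q$, then $A_2$ is empty [6].

We say that $F$ has *finite order* if, for some $\nu\ge1$, it is $C^\nu$ near $0$ and its derivative of order $\nu$ at $0$ is nonzero. For the least such $\nu$ there are vectors $v$ and $e\ne0$ with
$$F(tv)=t^\nu e+o(t^\nu).\tag{2.2}$$

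Throughout, $C\subseteq\mathbb R^p$ is a closed cone different from $\{0\}$. It need not be convex or symmetric.

**Definition 2.2** A *chain of degree $\nu$ from $u$ to $e$* consists of integers $0=i_0<i_1<\dots<i_l=\nu$ and vectors $c_0=u,c_1,\dots,c_\nu=e$, with every $c_{i_j}\neq0$. Its *links* are the curves
$$P_j(t)=\sum_{i=i_{j-1}}^{i_j}c_it^i,\qquad j=1,\dots,l.$$
The chain *lies in $C$* if $P_j(\mathbb R)\subseteq C$ for all $j$. The cone $C$ is *chained to $e$ in degree $\nu$* if every nonzero $u\in C$ is joined to $e$ by such a chain lying in $C$. It is *chained* if this holds for some $e$ and $\nu$.

Replacing $P_j(t)$ by $aP_j(bt)$, with $a,b>0$, multiplies its two extreme coefficients by arbitrary positive numbers. So it is enough that the ends of the links match up to positive factors.

**Definition 2.3** A *route* in $C$ is a finite sequence of consecutive steps. Each step is either a polynomial arc $[0,1]\to C\setminus\{0\}$, or a *jump* from $y$ to $-y$, where $\pm y\in C\setminus\{0\}$. A route has *size at most $N$* if it has at most $N$ steps and its arcs have degree at most $N$. It *passes through* $u$ if it contains a positive multiple of $u$. The cone $C$ has *bounded routes* if, for some $N$, any two of its nonzero points are joined by a route of size at most $N$.

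**Lemma 2.1** A chained cone has bounded routes.

*Proof* For a link $P_j$ lying in $C$, set
$$\gamma(t)=\sum_{i=i_{j-1}}^{i_j}c_i\,t^{\,i-i_{j-1}}(1-t)^{i_j-i}.$$
For $0<t<1$ this is a positive multiple of $P_j(t/(1-t))$, so $\gamma$ runs in $C$ from $c_{i_{j-1}}$ to $c_{i_j}$. Write $\gamma=\phi Q$, where $\phi$ is a scalar polynomial and $Q$ has no real zero, and cut $[0,1]$ at the zeros of $\phi$. On each piece take $Q$ with the sign of $\phi$. These arcs lie in $C\setminus\{0\}$, and consecutive ones are contiguous or separated by a jump. Radial segments adjust the two ends. The size of the resulting route is bounded in terms of $\nu$. ♦

We use the basic theory of semialgebraic sets [3]: quantifier elimination, semialgebraic choice, triangulation, dimension, and uniform bounds in families. We also need the following two results.

**Property 2.1** ([3, Proposition 2.6.2], [12]) A continuous semialgebraic function on a closed set has polynomial growth. If a polynomial $h$ has a nonempty real zero set $V$, then for some $c>0$ and all large $\kappa$,
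$$|h(z)|\ge c\,(1+\|z\|^2)^{-\kappa}\min\{1,\operatorname{dist}(z,V)\}^{\kappa}\qquad\text{for all }z.$$

**Property 2.2** ([11], [2, Section 4]) Let $\Phi\not\equiv0$ be an analytic map on a connected open set $U\subseteq\mathbb R^n$. There is a proper surjective analytic map $\pi$ from an $n$-dimensional manifold onto $U$ such that, in suitable coordinates centred at any given point,
$$\Phi\circ\pi=y^a\Psi(y),$$
where $y^a$ is a monomial and $\Psi$ is analytic and nowhere zero.

## 3. The differentiable case

We first show that a single chain can be produced by a polynomial map of two variables, by the classical device of placing its links on the edges of a Newton polygon. Real zeros of the links have to be factored out, since they could otherwise create unwanted directions.

**Lemma 3.1** Let a chain of degree $\nu$ from $u$ to $e$ lie in $C$. There are a polynomial map $\Phi(r,t)$ and an integer $w\ge1$ such that:

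i) $\Phi(0,t)=t^\nu e$ and $\Phi(r,0)=r^wu$;

ii) for every $\eta>0$ there is $r_0>0$ with $\operatorname{dist}(\Phi(r,t),C)\le\eta\|\Phi(r,t)\|$ for $0\le r\le r_0$ and all $t\in\mathbb R$.

*Proof* Write $P_j=t^{i_{j-1}}\phi_jQ_j$, where $\phi_j$ is a monic scalar polynomial with $\phi_j(0)\ne0$, and $Q_j$ is a vector polynomial of degree $d_j$ without real zeros. Put
$$\lambda_j=\prod_{h>j}\phi_h(0),\qquad \tilde Q_j=Q_j/\lambda_j.$$
The leading coefficient of $\tilde Q_j$ is $c_{i_j}/\lambda_j$. This equals $\tilde Q_{j+1}(0)$ if $j<l$, and $e$ if $j=l$. For $r>0$ define
$$t_j=\frac{t}{r^{\,l+1-j}},\qquad \pi_j=\prod_{h<j}t_h^{d_h},\qquad w=\sum_j(l+1-j)(i_j-i_{j-1}),$$
$$\Psi=\tilde Q_1(0)+\sum_{j=1}^l\pi_j\big(\tilde Q_j(t_j)-\tilde Q_j(0)\big),\qquad \Phi=r^w\,\Psi\prod_{j=1}^l\phi_j(t_j).$$
The factor $r^w$ clears all denominators, and only the term of highest degree in $t$ survives at $r=0$. This gives the first formula in i). The second follows by putting $t=0$.

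For ii), note that $t^\nu e=\lim_{b\to+\infty}P_l(bt)/b^\nu$ belongs to $C$. Take any sequence with $r\to0^+$ and $t$ arbitrary. Since $t_{h+1}=rt_h$, a subsequence falls into one of two cases.

In the first case all $|t_h|$ tend to infinity. Then $\Phi=t^\nu(e+o(1))$.

In the second case there is $j$ such that $|t_h|\to\infty$ for $h<j$, $t_j$ converges, and $t_h\to0$ for $h>j$. Adding the terms of $\Psi$ in order, and using the matching of the coefficients, we get $\Psi=\pi_j(\tilde Q_j(t_j)+o(1))$. Hence
$$\Phi=r^w\Big(\prod_{h<j}t_h^{\,i_h-i_{h-1}}\Big)\phi_j(t_j)\big(Q_j(t_j)+o(1)\big).$$
All the $t_h$ have the same sign, and $Q_j$ has no real zero. So $\Phi$ is a positive multiple of $P_j(t_j)+o(\|P_j(t_j)\|)$.

In both cases $\operatorname{dist}(\Phi,C)=o(\|\Phi\|)$, which proves ii). ♦

**Theorem 3.1** Let $\nu\ge1$ and $e\neq0$. The following conditions are equivalent:

i) $C=T_1(F)$ for a $C^\nu$ map $F$, in any number of variables, which satisfies (2.2) for some $v$;

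ii) $C=T_1(F)$ for a $C^\infty$ map $F(r,t)$ of two variables whose Taylor series at $0$ is $t^\nu e$;

iii) $C$ is chained to $e$ in degree $\nu$.

*Proof* Clearly ii) implies i).

*i) ⇒ iii)* Let $u\in T_1\setminus\{0\}$ be obtained along $x_k\to0$, with $F(x_k)\ne0$. By Taylor's formula,
$$F(x_k+tv)=\sum_{i=0}^\nu a_{ki}t^i+t^\nu\eta_k(t).$$
Here $a_{ki}\to0$ for $i<\nu$, $a_{k\nu}\to e$, and $\eta_k(t_k)\to0$ whenever $t_k\to0$.

We construct the links one at a time, passing to subsequences, starting from $i_0=0$. Suppose that $h=i_{j-1}<\nu$ has been reached, with $a_{kh}\neq0$. Define $\rho_k>0$ and $M_k>0$ by
$$\max_{i>h}\|a_{ki}\|\rho_k^{\,i}=\|a_{kh}\|\rho_k^{\,h}=M_k.$$
Since $a_{k\nu}\to e$ and $a_{kh}\to0$, we have $\rho_k\to0$ and $\rho_k^\nu=O(M_k)$. We may assume that $a_{ki}\rho_k^i/M_k\to c_i$ for $i\ge h$. Then $\|c_h\|=1$, and $c_i\ne0$ for some $i>h$. Let $i_j$ be the largest such index.

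The terms with $i<h$ vanish in the limit. Indeed, let $\rho_k'$ be the scale of the preceding link. The ratios
$$\|a_{ki}\|(\rho'_k)^{i-h}/\|a_{kh}\|$$
tend to $0$ for $i>h$ and are bounded for $i<h$. The first fact gives $\rho_k/\rho'_k\to\infty$. The second then gives $a_{ki}\rho_k^i/M_k\to0$ for $i<h$.

Therefore, for every real $t$,
$$\sum_{i=h}^{i_j}c_it^i=\lim_{k\to\infty}\frac{F(x_k+\rho_ktv)}{M_k}\in T_1.$$
After at most $\nu$ steps we reach $i_l=\nu$. An extreme coefficient of index $i$ is a positive multiple of $\lim a_{ki}/\|a_{ki}\|$. So the links match up to positive factors, and they join $u$ to $e$.

*iii) ⇒ ii)* Choose a sequence $u_k$ of unit vectors of $C$ which has every unit vector of $C$ as a cluster point. Let $\Phi_k$ be given by Lemma 3.1 for a chain from $u_k$ to $e$. Take smooth functions $b_k\ge0$, not identically zero, with compact support in $(\frac1{k+1},\frac1k)$, and put
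$$F(r,t)=t^\nu e+\sum_{k\ge1}\big(\Phi_k(b_k(r),t)-t^\nu e\big),\qquad |t|<1.$$
Multiply each $b_k$ by a positive constant so small that the $k$-th term has $C^k$ norm at most $2^{-k}$, and Lemma 3.1 ii) applies on the range of $b_k$ with $\eta=1/k$.

Then $F$ is smooth and has Taylor series $t^\nu e$. Moreover $\operatorname{dist}(F,C)=o(\|F\|)$ at the origin, so $T_1\subseteq C$. If $b_k(r)>0$, then $F(r,0)$ is a positive multiple of $u_k$. Hence $T_1=C$. ♦

For $\nu=2$ the theorem gives the following complement to (2.1).

**Corollary 3.1** Let $W\subset\mathbb R^p$ be a subspace and let $q\notin W$. There is a $C^2$ map with $K_L=W$, $q\in K_Q$ and $T_1=C$ if and only if $C+W=C\ne W$ and, for each $u\in C\setminus W$, some vector $b$ satisfies one of the following conditions:

a) $u+tb+t^2q\in C$ for all $t\in\mathbb R$;

b) $b\notin W$, and $u+tb\in C$ and $q+tb\in C$ for all $t\in\mathbb R$.

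*Proof* Let $\Pi$ be the orthogonal projection onto $W^\perp$. The stated conditions say that $C=W+C'$, where $C'\subseteq W^\perp$ is a nonzero closed cone chained to $\Pi q$ in degree $2$. Cases a) and b) are the chains with one and two links.

Let $F$ be as in the statement. In suitable $C^2$ coordinates, $F(x,y)=x+G(x,y)$, where $x\in W$, $G$ has values in $W^\perp$, and $J_G(0)=0$. Put $G_0(y)=G(0,y)$. Then $F=x+G_0(y)+o(\|x\|)$, so
$$T_1(F)=W+T_1(G_0).$$
The manifold $x=0$ is tangent to the kernel of $J_F(0)$, and $\Pi J_F(0)=0$. Hence $G_0(tv)=t^2\Pi q+o(t^2)$ for a suitable $v$, and Theorem 3.1 applies to $G_0$.

Conversely, let $G_0(r,t)$ realize $C'$ as in Theorem 3.1 ii). Then $F(x,r,t)=x+t^2(q-\Pi q)+G_0(r,t)$, with $x\in W$, has the required properties. ♦

**Example 3.1** Both alternatives are needed. The maps $(t^2,r^2t,r^4)$ and $(t^2,r^2t,r^6)$ have the same derivatives at $0$ up to the second order. For the first map,
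$$T_1=\{y_1y_3=y_2^2,\ y_1\ge0,\ y_3\ge0\},$$
and this cone contains no line. For the second,
$$T_1=\{y_3=0,\ y_1\ge0\}\cup\{y_1=0,\ y_3\ge0\},$$
and a) fails for $u=(0,0,1)$ and $q=(1,0,0)$.

**Remark 3.1** Finite order is essential. With $u_k$ and sufficiently small $b_k$ as above, the flat smooth map $\sum_kb_k(r)u_k$ realizes an arbitrary closed cone $C$.

## 4. The analytic case

For $j\ge1$, let $K_j$ be the set of vectors $u$ such that
$$F(\gamma(t))=t^ju+o(t^j)$$
for some polynomial curve $\gamma$ of degree at most $j$ with $\gamma(0)=0$. Thus $K_1=K_L$ and $K_2=K_L+(K_Q\cup\{0\})$. A standard use of resolution of singularities shows that, for analytic data, the residual set in (2.1) disappears at some order.

**Theorem 4.1** If $F$ is analytic in $n$ variables, then $T_1=K_N$ for some $N$. Moreover $T_1$ is semialgebraic and $\dim T_1\le n$.

*Proof* Apply Property 2.2 to $F$, and cover the compact set $\pi^{-1}(0)$ by finitely many of the charts. Let $N$ be the factorial of the largest degree $|a|$ which occurs.

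Let $u\in T_1\setminus\{0\}$, and lift through $\pi$ a sequence which defines $u$. A subsequence converges in one chart to a point $b\in\pi^{-1}(0)$, and has a constant vector $\sigma$ of signs of the coordinates. Then
$$F(\pi(b+t\sigma))=c\,t^ju+o(t^j),\qquad c>0,\quad 1\le j\le|a|.$$
Substitute $c^{-1/j}t^{N/j}$ for $t$ and truncate the curve at degree $N$. This shows that $u\in K_N$. The inclusion $K_N\subseteq T_1$ is clear.

The set $K_N$ is a projection of an algebraic set, so it is semialgebraic. Finally, $u/\|u\|=\pm\Psi(b)/\|\Psi(b)\|$ with $b$ in a coordinate hyperplane. So the unit vectors of $T_1$ form a set of dimension at most $n-1$. ♦

We now come to the main result.

**Theorem 4.2** Let $n\ge1$. The following conditions are equivalent:

i) $C=T_1(F)$ for a polynomial map $F$ in $n$ variables;

ii) $C=T_1(F)$ for an analytic map $F$ in $n$ variables;

iii) $C$ is semialgebraic, $\dim C\le n$, and $C$ is chained;

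iv) $C$ is semialgebraic, $\dim C\le n$, and $C$ has bounded routes.

*Proof* The implication i) ⇒ ii) is trivial. Theorems 3.1 and 4.1 give ii) ⇒ iii), and Lemma 2.1 gives iii) ⇒ iv).

Assume iv). Let $L$ be the set of unit vectors of $C$, let $d=\dim L=\dim C-1$, and fix $e\in L$. Since idle variables can be added, it suffices to construct $F$ in $d+1$ variables. If $d=0$, every arc stays in one ray. Then $C$ is the ray or the line through $e$, and we take $x^2e$ or $xe$. Suppose now that $d\ge1$.

The parameters of a family of routes need not admit a rational parametrization. We shall therefore construct a map which has direction almost $e$, except near some algebraic sets carrying these parameters. As one of these sets is approached, the map runs through the corresponding route, one step on each scale of distance.

*Step 1: coding the routes.* Complete a route of size at most $N$ starting at $e$ to exactly $N$ steps by adding constant arcs. Its *code* $z$ consists of numbers $\beta_j$ and vectors $z_{ji}\in\mathbb R^p$, $1\le i,j\le N$, chosen as follows. For $\tau\in[0,1]^N$ put
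$$G(z,\tau)=e+\sum_{i,j=1}^Nz_{ji}\tau_j^{\,i},\qquad \sigma(z,\tau)=\prod_{j=1}^N(1-\beta_j\tau_j).$$
Let $\Sigma_j$ be the edge $\{(1,\dots,1,t,0,\dots,0):0\le t\le1\}$, with $t$ in position $j$. The union $\Sigma$ of these edges is a path from $(0,\dots,0)$ to $(1,\dots,1)$.

If step $j$ is a jump, take $\beta_j=2$ and all $z_{ji}=0$. If it is an arc, take $\beta_j=0$ and choose the $z_{ji}$ so that $\sigma G$ traces this arc on $\Sigma_j$. Then $G\ne0$ on $\Sigma$, and on $\Sigma_j$ we have
$$\sigma=\pm1\ \text{ and }\ \sigma G\in C\quad\text{if }\beta_j=0,\qquad\qquad \pm G\in C\quad\text{if }\beta_j=2.\tag{4.1}$$
Every point of the route equals $\sigma G$ at some $\tau\in\Sigma$ with $\sigma=\pm1$.

*Step 2: a family of dimension at most $d$.* We construct a real algebraic set $V\subseteq\mathbb R^M$ with $\dim V\le d$ and two properties:

- the first coordinates of each $z\in V$ are the code of a route in $C$ starting at $e$;
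- for every $u$ in a dense semialgebraic subset $L'$ of $L$, the points of $V$ whose route passes through $u$ form an unbounded set.

For $a\in L$, choose semialgebraically the code $z^0(a)$ of a route of bounded size from $e$ to $a$. We enlarge this route. For each of its arcs $\gamma$, the closed set $\{t:-\gamma(t)\in C\}$ has boundedly many components. At the end of each component insert a detour: jump, go back along $-\gamma$ over that component, jump again, and go forward along $\gamma$.

The new route has bounded size. It passes through every $u\in L$ such that the old route passes through $u$ or $-u$. Choose semialgebraically the code $z(a)$ of a route with these two properties.

Triangulate $\hat L=L\cup(-L)$ so that $L$ is a union of open simplices $A$ on which $z^0$ is continuous. If $\dim A<d$, put
$$Z_A=\{(z(a),\lambda):a\in A,\ \lambda\in\mathbb R\}.$$
Every $u\in A$ then lies on the routes of an unbounded subset of $Z_A$. If $\dim A=d$, choose a semialgebraic homeomorphism $\psi:A\to\mathbb R^d$ and put
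$$Z_A=\{(z(a),\|\psi(a)\|):a\in A\}.$$
We claim that the same conclusion holds for every $u\in A\setminus\{\pm e\}$.

Let $\lambda>\|\psi(u)\|$ and $B=\{a\in A:\|\psi(a)\|\le\lambda\}$. The numbers $\beta_j$ in $z^0(a)$ are constant on $A$. So, with a fixed choice of sign,
$$\Gamma(a,\tau)=\pm\, G(z^0(a),\tau)/\|G(z^0(a),\tau)\|,\qquad\tau\in\Sigma,$$
is a homotopy in $\hat L$ from the constant $\pm e$ to the inclusion of $B$. The simplex $A$ is open in $\hat L$. By excision, the inclusion $(B,\partial B)\to(\hat L,\hat L\setminus\{u\})$ is nonzero on $d$-dimensional homology, whereas the constant map is zero. Hence $\Gamma(a,\tau)=u$ for some $a\in\partial B$ and $\tau\in\Sigma$. The route $z(a)$ then passes through $u$. Since $\lambda$ is arbitrarily large, the claim follows.

The union of the $Z_A$ is semialgebraic of dimension at most $d$. Write it as a finite union of sets $\{\phi_0=0,\ \phi_1>0,\dots,\phi_k>0\}$, with the same $k$ for all of them. Replace each inequality by the equation $\phi_iw_i^2=1$ in a new variable $w_i$. The resulting algebraic set $V$ projects onto $\bigcup Z_A$ with finite fibres, so it has the required properties.

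From now on, $G$ and $\sigma$ are regarded as polynomials on $\mathbb R^M\times\mathbb R^N$.

*Step 3: rational charts.* Put $\delta(z)=1/(1+\|z\|^2)$. There are finitely many linear maps $\ell_\alpha:\mathbb R^M\to\mathbb R^d$ and rational maps $R_\alpha$ from $\mathbb R^{d+1}$ to $\mathbb R^M$ such that every $z\in V$ of large norm satisfies
$$z=R_\alpha(\delta(z),\ell_\alpha z)\tag{4.2}$$
for some $\alpha$, the denominators of $R_\alpha$ being nonzero at that point.

To see this, take an irreducible component of $V$. If $\delta$ is constant on it, the component is bounded and can be discarded. Otherwise $\delta$ is transcendental in its function field. Complete $\delta$ to a transcendence basis by at most $d-1$ coordinates, and add a linear form which is a primitive element. This gives (4.2) outside an algebraic subset of smaller dimension, to which we apply induction.

*Step 4: the map.* Let $h\ge0$ be a polynomial with zero set $V$. By Property 2.1 there are $c>0$ and an integer $\kappa\ge1$ with
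$$h(z)\ge c\,\delta(z)^\kappa\min\{1,\operatorname{dist}(z,V)\}^\kappa\ \text{ on }\mathbb R^M,\qquad \|G(z,\tau)\|\ge c\,\delta(z)^\kappa\ \text{ on }V\times\Sigma.\tag{4.3}$$
Choose distinct vectors $v_\alpha\in\mathbb R^d$. Define rational functions of $(\varepsilon,x)\in\mathbb R\times\mathbb R^d$ by
$$y_\alpha=\frac{x-\varepsilon v_\alpha}{\varepsilon^2},\qquad z_\alpha=R_\alpha(\varepsilon,y_\alpha),$$
$$\theta_\alpha=h(z_\alpha)+\big(1-\varepsilon(1+\|z_\alpha\|^2)\big)^2+\|y_\alpha-\ell_\alpha z_\alpha\|^2.$$
Let $\mu\ge\kappa(\kappa+2)$ be an integer, to be fixed in Step 6. Put
$$\tau_{\alpha j}=\frac{\varepsilon^{4\mu j}}{\varepsilon^{4\mu j}+\theta_\alpha},\qquad j=1,\dots,N,$$
$$F^*=\Big(\prod_\alpha\sigma(z_\alpha,\tau_\alpha)\Big)\Big(e+\sum_\alpha\big(G(z_\alpha,\tau_\alpha)-e\big)\Big).$$
These functions are defined on a dense open set $D$, on which $\varepsilon\ne0$. If $\Delta$ is a common denominator of $F^*$, then $F=\varepsilon^2\Delta^2F^*$ is a polynomial map with $F(0)=0$. By density and continuity, $F$ and $F^*|_D$ have the same limit directions at the origin. It remains to prove that these directions form exactly $L$.

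*Step 5: every limit direction belongs to $L$.* All estimates below are uniform as $(\varepsilon,x)\to0$ in $D$. Call $\alpha$ *active* if $\theta_\alpha\le\varepsilon^{2\mu}$.

We always have $|\varepsilon|(1+\|z_\alpha\|^2)\le2+\theta_\alpha$. If $\alpha$ is not active, it follows that
$$(1+\|z_\alpha\|^2)\,\tau_{\alpha j}\le|\varepsilon|^{4\mu-1}\frac{2+\theta_\alpha}{\theta_\alpha}\le3|\varepsilon|^{2\mu-1}.$$
So $G(z_\alpha,\tau_\alpha)-e$ and $\sigma(z_\alpha,\tau_\alpha)-1$ are $O(|\varepsilon|^{2\mu-1})$. In particular, $F^*=e+o(1)$ when no index is active.

If $\alpha$ is active, then $\varepsilon>0$, $1+\|z_\alpha\|^2\le2/\varepsilon$ and $y_\alpha=O(\varepsilon^{-1/2})$. Thus $x/\varepsilon=v_\alpha+o(1)$, and no other index is active. Suppose in addition that $\bar z\in V$ and $\bar\tau\in\Sigma$ satisfy
$$\|z_\alpha-\bar z\|\le\varepsilon^{\kappa+1},\qquad\|\tau_\alpha-\bar\tau\|_\infty\le\varepsilon^{2\mu}.\tag{4.4}$$
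Write $\bar G=G(\bar z,\bar\tau)$. Since $G$ is affine in $z$, we have $G(z_\alpha,\tau_\alpha)=\bar G+O(\varepsilon^{\kappa+1})$. By (4.3), $\|\bar G\|\ge c'\varepsilon^\kappa$ for a constant $c'>0$. Hence
$$F^*=\big(\sigma(\bar z,\bar\tau)+o(1)\big)\big(\bar G+o(\|\bar G\|)\big).\tag{4.5}$$

For an active $\alpha$ such $\bar z$ and $\bar\tau$ always exist. The first inequality in (4.3) gives $\operatorname{dist}(z_\alpha,V)=O(\varepsilon^{2\mu/\kappa-1})=o(\varepsilon^{\kappa+1})$. Next, let $j\le N$ be the largest index with $\theta_\alpha\le\varepsilon^{4\mu j-2\mu}$. Then
$$1-\tau_{\alpha i}\le\varepsilon^{2\mu}\ \text{ for }i<j,\qquad \tau_{\alpha i}\le\varepsilon^{2\mu}\ \text{ for }i>j,$$
so we may take $\bar\tau\in\Sigma_j$. Now (4.1) and (4.5) give $\operatorname{dist}(F^*,C)=o(\|F^*\|)$.

*Step 6: every point of $L$ is a limit direction.* For $u\in L'$ and $\varepsilon>0$, let $\omega(u,\varepsilon)$ be the supremum of the numbers $w\in(0,1]$ with the following property:

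> there are $\alpha$ and $\bar z\in V$, whose route passes through $u$, such that $\theta_\alpha(\varepsilon,\cdot)$ takes every value of $(0,w]$ at some point where $\|z_\alpha-\bar z\|<\varepsilon^{\kappa+1}$.

Put $\omega=0$ if there is no such $w$. The function $\omega$ is semialgebraic and does not depend on $\mu$.

For fixed $u$ it is positive for all small $\varepsilon$. Indeed, by Step 2 the values $\delta(\bar z)$, for those $\bar z\in V$ whose route passes through $u$, accumulate at $0$. They form a semialgebraic set, so they include every small $\varepsilon>0$. Take such a $\bar z$ with $\delta(\bar z)=\varepsilon$, and take $\alpha$ as in (4.2). At the point $x$ where $y_\alpha=\ell_\alpha\bar z$, we have $z_\alpha=\bar z$ and $\theta_\alpha=0$. The rational function $\theta_\alpha(\varepsilon,\cdot)$ is not identically zero, because its zeros form a bounded set and $d\ge1$. So it takes all small positive values in any small ball around $x$.

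The graphs of the functions $\omega(u,\cdot)$ lie in plane algebraic curves of degree at most some $k$ independent of $u$. A bounded positive function whose graph lies in such a curve is at least a constant times $\varepsilon^k$ near $0$. We can therefore fix $\mu$ so that, for every $u\in L'$,
$$\omega(u,\varepsilon)>\varepsilon^{2\mu}\quad\text{for all sufficiently small }\varepsilon>0.$$

Fix $u\in L'$. For small $\varepsilon$, take $\alpha$ and $\bar z$ with the above property for $w=\varepsilon^{2\mu}$. Choose $j$ and $\bar\tau\in\Sigma_j$ such that $\sigma(\bar z,\bar\tau)=\pm1$ and $\sigma(\bar z,\bar\tau)G(\bar z,\bar\tau)$ is a positive multiple of $u$.

As $\theta_\alpha$ ranges over $(\varepsilon^{4\mu j+2\mu},\varepsilon^{4\mu j-2\mu})$, the vector $\tau_\alpha$ comes within less than $\varepsilon^{2\mu}$ of each point of $\Sigma_j$ in the maximum norm. So there is $x$ at which $\theta_\alpha<\varepsilon^{2\mu}$ and (4.4) holds strictly. For all but finitely many $\varepsilon$ the slice of $D$ is dense in $\mathbb R^d$, so we may take $(\varepsilon,x)\in D$.

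Since $\alpha$ is active, $x\to0$ as $\varepsilon\to0$. By (4.5), $F^*/\|F^*\|\to u$. Finally, $L'$ is dense in $L$ and the set of limit directions is closed. Hence $T_1(F)=C$. ♦

Theorems 3.1 and 4.2 together give the following.

**Corollary 4.1** If $F$ has finite order and $T_1(F)$ is semialgebraic, then some polynomial map in $\dim T_1(F)$ variables has the same tangent cone. No analytic map in fewer variables has this cone.

## 5. Solid cones and cones over smooth varieties

Call $C$ *realizable* if $C=T_1(F)$ for a map $F$ of finite order. A semialgebraic cone is realizable exactly when it has bounded routes, and it is then realized by a polynomial map in $\dim C$ variables. Let $\mathbb PC$ be the image of $C\setminus\{0\}$ in real projective space.

**Theorem 5.1** Let $C$ be semialgebraic and equal to the closure of its interior. Then $C$ is realizable if and only if $\mathbb PC$ is connected.

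*Proof* A route gives a continuous path in $\mathbb PC$, so the condition is necessary.

Conversely, let $\phi$ be a nonzero polynomial which vanishes at $0$ and on the boundary of $C$. The set $\Omega=C\setminus\phi^{-1}(0)$ is open, is dense in $C$, and is a union of components of $\{\phi\ne0\}$.

Apply Property 2.2 to $\phi$. Cover the preimage of the unit sphere by finitely many boxes $(-1,1)^p$, in charts defined on $[-2,2]^p$ where $\pi\ne0$. Divide the closure of each box into its $2^p$ closed orthants. Call such an orthant $O$ *good* if $\pi$ maps its interior into $\Omega$. By lifting sequences from $\Omega$, we see that every unit vector of $C$ belongs to $\pi(O)$ for some good $O$.

Let $O$ be good. After changes of sign, $O=[0,1]^p$. Put $\mathbf 1=(1,\dots,1)$ and $k=|a|$. For $y\in O$ and $0<t\le1$,
$$\pi(y+t\mathbf 1)\in\Omega,\qquad|\phi(\pi(y+t\mathbf 1))|\ge ct^k,$$
with $c>0$. The Taylor polynomial $\gamma_y(t)$ of degree $k$ of this curve differs from it by $O(t^{k+1})$, uniformly in $y$. So there is $t_0>0$ such that, for $0<t\le t_0$, the polynomial $\phi$ has no zero on the segment between the two points. Thus $\gamma_y(t)\in\Omega$.

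The points $\gamma_y(t_0)$, $y\in O$, form a compact connected subset of the open set $\Omega$. Any two of them are joined in $\Omega$ by a polygon with boundedly many sides. Hence any two points of $\pi(O)$ are joined by routes of bounded size.

The projective images of the sets $\pi(O)$, with $O$ good, form a finite closed cover of the connected set $\mathbb PC$. So their intersection graph is connected. At a common point we pass from one set to another by a radial segment and possibly a jump. Therefore $C$ has bounded routes. ♦

**Remark 5.1** Suppose that $C$ is as in Theorem 5.1, with $\mathbb PC$ connected and $C\cap\mathrm{Cl}(H)=\{0\}$. Then $C$ is the cone $T_1$ of a polynomial problem $P$ in $s+m$ variables at a local efficient point. Within this class of cones, efficiency and polynomial data impose no convexity property on $T_1$.

For cones with empty interior the obstruction is finer. Recall that a smooth complex projective variety is *rationally connected* if two general points of it lie on a rational curve.

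**Theorem 5.2** Let $Y\subseteq\mathbb P^{p-1}$ be a smooth projective variety defined over $\mathbb R$ and irreducible over $\mathbb C$. Let $Y_0$ be a connected component of $Y(\mathbb R)$, and let $C$ be the union of the lines which represent the points of $Y_0$. Then $C$ is realizable if and only if $Y_{\mathbb C}$ is rationally connected.

*Proof* Suppose that $C$ is chained to $e$ in degree $\nu$. Consider the points of $Y(\mathbb C)$ joined to $[e]$ by a connected union of rational curves of total degree at most $\nu$. They form a Zariski closed set, because Chow varieties are projective and such unions specialize to unions of the same kind [14, II.2]. This set contains $Y_0$, which is Zariski dense. So $Y_{\mathbb C}$ is rationally chain connected. Being smooth, it is rationally connected [14, IV.3.10].

Conversely, let $Y_{\mathbb C}$ be rationally connected. The case of a point is trivial. Otherwise, Kollár's theorem [15, Theorem 1.4] gives, for every $y\in Y(\mathbb R)$, a morphism $\varphi:\mathbb P^1\to Y$ defined over $\mathbb R$, with $\varphi(0)=y$ and $\varphi^*T_Y$ ample.

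Then $H^1(\mathbb P^1,\varphi^*T_Y(-2))=0$. So the space of deformations of $\varphi$ fixing $\varphi(\infty)$ is smooth at $\varphi$, and evaluation at $0$ is a submersion there [14, II.3]. Hence every point of a real neighbourhood of $y$ is joined to $\varphi(\infty)$ by a real morphism of the same degree. If $y\in Y_0$, these morphisms map the connected set $\mathbb P^1(\mathbb R)$ into $Y_0$.

Since $Y_0$ is compact and connected, any two of its points are joined by boundedly many such curves of bounded degree. Each curve is given by $p$ real binary forms without common zero. Evaluating them at $(1-t,t)$ gives a polynomial arc in $C\setminus\{0\}$. Radial segments and jumps join these arcs, so $C$ has bounded routes. ♦

**Corollary 5.1** Let $\phi$ be a real form of degree $k$ in $p\ge3$ variables. Suppose that its complex projective zero set is nonsingular and that its real projective zero set is nonempty and connected. Then the cone $\{\phi=0\}$ is realizable if and only if $k<p$.

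*Proof* The canonical bundle of the hypersurface is $\mathcal O(k-p)$. If $k<p$, the hypersurface is Fano, hence rationally connected [7, 16]. If $k\ge p$, the canonical bundle has a nonzero section, so the hypersurface is not covered by rational curves [14, IV.1]. ♦

**Example 5.1** For $p\ge3$, the real projective zero set of $\phi=y_1^4+\dots+y_{p-1}^4-y_p^4$ is a sphere of dimension $p-2$. For $p=3$ and $p=4$, no map of finite order has $T_1=\{\phi=0\}$, whatever the number of variables. For $p\ge5$, this cone is the $T_1$ of a polynomial map in $p-1$ variables. The solid cone $\{\phi\le0\}$ is realizable for every $p\ge3$.
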